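\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Lm}{\mathrm{L}^{\alpha}}
\newcommand{\stab}{\varepsilon_{\mathrm{stab}}}
\newcommand{\Rte}{\mathcal{R}}
\newcommand{\Rtr}{\widehat{\mathcal{R}}}
\allowdisplaybreaks

\title{Exact Stability and Eigenvalue-Free Generalization Bounds for\\
Heavy-Tailed Stochastic Gradient Descent on Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed stochastic gradient descent is often modeled by a stochastic differential equation with $\alpha$-stable noise. For least squares, Raj et al.\ bounded the uniform stability of this model under the surrogate loss $|\cdot|^p$. They assumed zero labels, bounded features, $\alpha>1$, and a lower bound on the spectrum of the empirical covariance. We determine the quantity that they bounded, and then remove their assumptions on the data. (i)~For $1\le p<\alpha\le2$ we compute the uniform stability exactly, in every dimension and at every horizon, in continuous and discrete time. This gives a necessary and sufficient condition for heavier tails to improve stability. (ii)~For $\alpha<1$ we find a phase transition: the stability has exact order $n^{-\min\{1,\alpha\kappa/(\kappa-1)\}}$, where $\kappa$ is the largest permitted condition number. (iii)~For arbitrary labels and unbounded features, we bound stability and generalization in terms of leverage scores, with no dependence on the smallest eigenvalue beyond that of the risk itself. For Gaussian data with any covariance, the expected generalization error is at most $15(d+3)/n$ times the expected risk once $n\ge2d+8$. (iv)~We prove that the generalization error itself, and not only a bound on it, can be non-monotonic in $\alpha$.
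\end{abstract}

\section{Introduction}

A learning algorithm receives a sample $S=(z_1,\dots,z_n)$, drawn i.i.d.\ from an unknown distribution $P$, and returns a parameter $\theta\in\R^d$. Its generalization error under a loss $f$ is the difference between
\[
F(\theta):=\E_{z\sim P}[f(\theta,z)]\qquad\text{and}\qquad \hat F(\theta,S):=\frac1n\sum_{i=1}^nf(\theta,z_i).
\]
For stochastic gradient descent (SGD), this difference appears to be tied to the tails of the iterates. Heavy tails provably arise from the multiplicative structure of the gradient noise \cite{gsz,hm}, and in experiments they correlate with test performance, though not monotonically \cite{barsbey}.

Raj, Barsbey, G\"urb\"uzbalaban, Zhu and \c{S}im\c{s}ekli \cite{raj} studied this relation through algorithmic stability \cite{be,hrs}. For least squares with data $z_i=(x_i,y_i)$, they modeled SGD by the stochastic differential equation (SDE)
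\begin{equation}\label{eq:sde}
\rmd\theta_t=-(A\theta_t-b)\,\rmd t+\rmd\Lm_t,\qquad A=\rho I+\frac1n\sum_{i}x_ix_i^\top,\quad b=\frac1n\sum_{i}y_ix_i,
\end{equation}
where $\Lm$ is a rotationally symmetric $\alpha$-stable process. The ridge parameter $\rho\ge0$ is zero in their work. The squared loss has infinite mean when $\alpha<2$, so they measured stability with the surrogate
\[
f(\theta,z)=|\theta^\top x-y|^p .
\]
Their main result \cite[Theorem 5]{raj} assumes that $y=0$, $\|x\|\le R$, $A\succeq\lambda I$, and that replacing a data point changes $A$ by at most $2\sigma/n$ in norm. For $1\le p<\alpha$, it bounds the uniform stability of the stationary law by
\begin{equation}\label{eq:old}
c(\alpha)=\frac{8R^p\sigma}{\pi n\alpha^2\lambda}\,\Gamma(p+1)\sin\Big(\frac{\pi p}2\Big)\,\Gamma\Big(1-\frac p\alpha\Big)(\alpha\lambda)^{-p/\alpha}.
\end{equation}
They also gave a sufficient condition for $c$ to be increasing near $\alpha=2$, and a lower bound of a similar form with unspecified constants.

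Later work has mostly widened the class of dynamics. Wasserstein stability bounds of order $1/n$ are known for dissipative losses \cite{raj2}, for minibatch SGD \cite{zhu}, and for momentum \cite{dang}. The last paper is the closest to ours: it treats the quadratic case by a synchronous coupling, with constants that depend on the smallest eigenvalue of $A$. Entropy methods give high-probability bounds of order $n^{-1/2}$ for subgaussian losses \cite{ds}. To our knowledge, these works leave open the true value of the stability, its behavior for $\alpha\le1$, and whether the generalization error is really non-monotonic in $\alpha$.

They also leave open whether the eigenvalue assumption is needed. Relative to the worst-case loss, \eqref{eq:old} with $2\sigma=R^2$ has order $R^2/(n\lambda)$, which is arbitrarily larger than $d/n$ for ill-conditioned data. For empirical risk minimization, conditioning can be removed because the algorithm is equivariant under linear changes of coordinates \cite{gss}, and leverage scores govern the risk \cite{mourtada}. The stationary law of \eqref{eq:sde} is equivariant when $\alpha=2$. For $\alpha<2$ it is not, so that argument is unavailable.

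We address these questions as follows.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item We compute the uniform stability exactly under the hypotheses of \cite{raj} (Theorem~\ref{thm:exact}). One formula covers finite time, infinite time and the Euler scheme. At finite horizons it allows $\lambda=0$, and hence $d>n$.
\item We show that the stability is unimodal in $\alpha$ and characterize the optimal tail index (Corollary~\ref{cor:V}).
\item We find the exact rate for $\alpha<1$. It is polynomially slower than $1/n$ precisely below an explicit critical index (Theorem~\ref{thm:phase}).
\item For arbitrary labeled data, we prove two-sided leave-one-out bounds in terms of leverage scores (Theorem~\ref{thm:lev}). They yield a generalization bound that assumes neither boundedness nor a quantitative eigenvalue condition (Theorem~\ref{thm:gen}). For Gaussian data, the relative error $R^2/(n\lambda)$ is replaced by $d/n$.
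\item We compute the leading term of the generalization error for isotropic data, and show that it has the same shape in $\alpha$ as the stability (Theorem~\ref{thm:limit}).
\end{itemize}
The paper is purely theoretical. The proofs are in the Appendix and do not use the bounds of \cite{raj}.

\section{Notation and Background}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, $e_1,\dots,e_d$ for the standard basis, $r_+=\max\{r,0\}$, and $\psi$ for the digamma function. The relation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$.

\paragraph{$\alpha$-stable distributions.} Let $Z$ be a real random variable with $\E e^{\mathsf i\xi Z}=e^{-|\xi|^\alpha}$. \emph{Throughout the paper, either $0<p<\alpha\le2$ or $p=\alpha=2$.} In particular, $p\ge1$ implies $\alpha>1$. The moment $m_{\alpha,p}:=\E|Z|^p$ is finite, with $m_{2,2}=2$ and
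\[
m_{\alpha,p}=\frac2\pi\,\Gamma(p)\sin\Big(\frac{\pi p}2\Big)\,\Gamma\Big(1-\frac p\alpha\Big)\qquad(p<\alpha).
\]

\paragraph{L\'evy-driven Ornstein--Uhlenbeck processes.} The process $\Lm$ has independent stationary increments and $\E e^{\mathsf iu^\top\Lm_t}=e^{-t\|u\|^\alpha}$. For a deterministic function $\varphi$ with values in $\R^d$, the integral $\int\varphi(s)^\top\rmd\Lm_s$ has the law of $(\int\|\varphi(s)\|^\alpha\rmd s)^{1/\alpha}Z$ whenever this scale is finite \cite{st}. If $A\succ0$, then \eqref{eq:sde} has a unique stationary law \cite{sy}. After extending $\Lm$ to negative times, the stationary solution is
\begin{equation}\label{eq:stat}
\theta_t=A^{-1}b+\int_{-\infty}^te^{-(t-s)A}\,\rmd\Lm_s .
\end{equation}

\paragraph{Algorithmic stability and generalization.} Let $\mathcal N$ be a family of pairs $(S,\hat S)$ of datasets that differ in one point, and let $\theta,\hat\theta$ be the corresponding outputs. The \emph{uniform stability} \cite{hrs} over $\mathcal N$ is
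\[
\stab:=\sup_{(S,\hat S)\in\mathcal N}\ \sup_z\ \big(\E f(\theta,z)-\E f(\hat\theta,z)\big).
\]
For a random sample we put $\Rte:=\E F(\theta)$ and $\Rtr:=\E\hat F(\theta,S)$, averaging over both the sample and the noise. If $\mathcal N$ contains all neighboring pairs, then $|\Rte-\Rtr|\le\stab$ \cite[Theorem 2.2]{hrs}.

\section{Sharp Stability of Heavy-Tailed SGD on Least Squares Regression}

In Sections~\ref{sec:warm} and~\ref{sec:exact} we keep the setting of \cite{raj}, so $y=0$ and $\rho=0$. Fix $R>0$, $\lambda\ge0$ and $0<2\sigma\le R^2$. Test points satisfy $\|x\|\le R$. The family $\mathcal N$ consists of all neighboring pairs whose points have norm at most $R$ and whose matrices satisfy
\[
A\succeq\lambda I,\qquad\hat A\succeq\lambda I,\qquad\|A-\hat A\|\le\delta:=2\sigma/n .
\]
These are the conditions that \cite{raj} imposes on an event of high probability, with $\lambda$ in place of their $\sigma_{\min}$. The last one is automatic when $2\sigma=R^2$. Taking traces shows that $\mathcal N$ is empty unless $d\lambda\le R^2$. We assume the slightly stronger condition
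\begin{equation}\label{eq:feas}
d\,\lceil n\lambda/R^2\rceil\le n-1 .
\end{equation}
It holds for all large $n$ if $d\lambda<R^2$, and for all $n$ and $d$ if $\lambda=0$. We need it only for lower bounds.

\subsection{Warm-up: one-dimensional projections}\label{sec:warm}

We treat two algorithms together, both started at $\theta_0=0$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{The SDE} \eqref{eq:sde}, stopped at time $t\in(0,\infty]$. Here we put $P^A_s=e^{-sA}$ and let $\nu$ be Lebesgue measure on $[0,t)$.
\item \emph{The Euler scheme} $\theta_{j+1}=(I-\eta A)\theta_j+\Lm_{(j+1)\eta}-\Lm_{j\eta}$, stopped at step $k\in\{1,2,\dots,\infty\}$. Here we put $P^A_s=(I-\eta A)^s$ and let $\nu$ give mass $\eta$ to each integer in $[0,k)$. We assume $\eta(\lambda+\delta)<1$ and restrict $\mathcal N$ to pairs with $\eta A,\eta\hat A\preceq I$.
\end{itemize}
An infinite horizon means a sample from the stationary law, and requires $\lambda>0$.

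The law of the output $\theta$ has no simple form, but the loss depends only on a projection of $\theta$. This is implicit in the Fourier computation of \cite{raj}. The projection $\theta^\top x$ has the law of $G_A(x)^{1/\alpha}Z$, so
\begin{equation}\label{eq:G}
\E|\theta^\top x|^p=m_{\alpha,p}\,G_A(x)^{p/\alpha},\qquad G_A(x):=\int\|P^A_sx\|^\alpha\,\nu(\rmd s).
\end{equation}
If $A=aI$ and $\|x\|=1$, then $G_A(x)$ equals
\[
g(a):=\frac{1-e^{-\alpha at}}{\alpha a}\quad\text{(SDE)},\qquad
g(a):=\eta\,\frac{1-(1-\eta a)^{\alpha k}}{1-(1-\eta a)^\alpha}\quad\text{(Euler)},
\]
with $g(0)=t$ and $g(0)=\eta k$, respectively. The difficulty for $d\ge2$ is that $A$ and $\hat A$ need not commute. Changing one point can rotate a slowly decaying eigendirection towards $x$.

\subsection{Exact uniform stability}\label{sec:exact}

\paragraph{The case $\alpha\ge1$.} In this range, no rotation is worse than the scalar example.

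\begin{theorem}\label{thm:exact}
Assume \eqref{eq:feas}.
\begin{enumerate}[label=(\roman*)]
\item Let $p\ge1$. For both algorithms, every horizon and every $d\ge1$,
\begin{equation}\label{eq:exact}
\stab=m_{\alpha,p}\,R^p\,\big(g(\lambda)^{p/\alpha}-g(\lambda+\delta)^{p/\alpha}\big).
\end{equation}
\item Let $\alpha\in[1,2]$ and consider the SDE with $t=\infty$. Then $G_A(x)\le(1+\delta/\lambda)\,G_{\hat A}(x)$ for all pairs in $\mathcal N$ and all $x$. Moreover, \eqref{eq:exact} also holds for $p<1$.
\end{enumerate}
\end{theorem}

For $t=\infty$, formula \eqref{eq:exact} gives $\stab<\frac\alpha2c(\alpha)$, and the ratio of the two sides tends to one as $n\to\infty$. For finite $t$ and $\lambda=0$, where the bounds of \cite{raj} do not apply, it gives $\stab\sim p\,m_{\alpha,p}R^p\sigma\,t^{1+p/\alpha}/n$ uniformly in $d$. Part (ii) also says something about the squared loss, whose mean is infinite for $\alpha<2$: replacing a data point multiplies each quantile of $(\theta^\top x)^2$ by at most $(1+\delta/\lambda)^{2/\alpha}$.

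The exact value corrects two constants in \cite{raj}. The bound for $\alpha=p=2$ in Theorem~5(i) there must be multiplied by $\pi$, and the bound for the Euler scheme in Theorem~6 by $2\alpha$.

\paragraph{The threshold of heavy-tailedness.} Define $\Lambda_p(\alpha)$ and $\lambda_\alpha\in(\lambda,\lambda+\delta)$ by
\[
\Lambda_p(\alpha):=\frac1\alpha\exp\Big(1+\frac\alpha p-\psi\Big(1-\frac p\alpha\Big)\Big),\qquad
\log\lambda_\alpha:=\frac{\int_\lambda^{\lambda+\delta}a^{-1-p/\alpha}\log a\,\rmd a}{\int_\lambda^{\lambda+\delta}a^{-1-p/\alpha}\,\rmd a}.
\]

\begin{corollary}\label{cor:V}
Assume \eqref{eq:feas}, fix $p\in[1,2)$, and consider the SDE with $t=\infty$. On the range $\alpha\in(p,2]$, $\log\stab$ is a strictly convex function of $1/\alpha$. There is a unique $\alpha_*\in(p,2]$ such that $\stab$ decreases on $(p,\alpha_*]$ and increases on $[\alpha_*,2]$. For $\alpha_0\in(p,2)$, it increases on $[\alpha_0,2]$ if and only if $\lambda_{\alpha_0}\ge\Lambda_p(\alpha_0)$. Finally, $\alpha_*<2$ if and only if $\lambda_2>\Lambda_p(2)$.
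\end{corollary}

The condition in \cite{raj} has $4/p$ in place of $\alpha/p$, and concerns only the upper bound $c$. For $p=1$ and large $n$, Corollary~\ref{cor:V} places the threshold for heavy tails to help at $\lambda\approx71.5$. The earlier condition requires $\lambda>528$.

\paragraph{The case $\alpha<1$.} By the trace bound, every matrix arising from $\mathcal N$ has its spectrum in $[\lambda,M]$, where $M:=R^2-(d-1)\lambda$. Put $\kappa:=M/\lambda$.

\begin{theorem}\label{thm:phase}
Fix $d\ge2$, $0<d\lambda<R^2$, $\sigma$, and $0<p<\alpha<1$. For the SDE with $t=\infty$,
\[
\stab\asymp n^{-\gamma},\qquad\gamma:=\min\Big\{1,\frac{\alpha\kappa}{\kappa-1}\Big\}.
\]
\end{theorem}

Thus the rate $1/n$ holds exactly when $\alpha\ge1-1/\kappa$, with no logarithmic factor at the critical index. Below that index the rotations dominate, and the condition number enters the exponent. For $d=1$, by contrast, \eqref{eq:G} gives the rate $1/n$ for every $\alpha$.

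\subsection{Removing the assumptions on the data}\label{sec:lev}

Theorem~\ref{thm:exact} shows that the dependence on $\lambda$ is unavoidable in the worst case. We now replace the worst case by leverage scores. From here on, labels and features are arbitrary, $\rho\ge0$, and the algorithm samples the stationary law of \eqref{eq:sde}.

For any finite collection $S$ of points, define $A_S$ and $b_S$ as in \eqref{eq:sde}, keeping the weight $1/n$ whatever the size of $S$. Deleting a point is then the same as replacing it by $(0,0)$. Let $\theta_S$ be the output, and put
\[
N_S(z):=\big(\E f(\theta_S,z)\big)^{1/p},
\]
where the expectation is over the noise only.

\begin{theorem}\label{thm:lev}
Let $S'$ be obtained from $S$ by deleting a point $z'=(x',y')$, and assume $A_{S'}\succ0$. Let $h(x):=x^\top A_S^{-1}x/n$ be the leverage score of $x$.
\begin{enumerate}[label=(\roman*)]
\item If $p\ge\alpha-1$, in particular if $p\ge1$ or $\alpha\le1$, then
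\[
(1-h(x'))^{-1/2}\,N_S(z')\ \le\ N_{S'}(z')\ \le\ (1-h(x'))^{-1/\min\{\alpha,1\}}\,N_S(z').
\]
\item If $p\ge1$, then for every test point $z=(x,y)$,
\[
|N_S(z)-N_{S'}(z)|\le\sqrt{h(x)h(x')}\;N_{S'}(z').
\]
\end{enumerate}
\end{theorem}

Without noise, the ratio in (i) equals $(1-h(x'))^{-1}$, by the classical leave-one-out formula \cite{allen}. The upper exponent is optimal for every $\alpha$. For $\alpha\le1$ it is attained when $d=1$ and $y=0$, and for $\alpha>1$ it is approached by scaling up the labels. The lower bound is attained when $\alpha=2$ and $y=0$.

The proof of (ii) uses the synchronous coupling, as in \cite{dang}. The identity that it produces is a noisy, continuous-time analogue of the leave-one-out recursion for gradient descent in \cite{pwt}. The smallest eigenvalue disappears because we bound the perturbation by the residual at $z'$, rather than by the norm of the parameter.

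\paragraph{Generalization bound.} Let $z_0,z_1,\dots,z_n$ be i.i.d., and put $S=(z_1,\dots,z_n)$ and $S_+=(z_0,\dots,z_n)$. Define
\[
h_j:=x_j^\top A_{S_+}^{-1}x_j/n,\qquad\bar h:=\frac1n\sum_{j=1}^nh_j .
\]
The sum $\sum_{j=0}^nh_j=\operatorname{tr}(I-\rho A_{S_+}^{-1})$ is the effective dimension, which is at most $d$. Hence $\bar h\le d/n$ and $\E h_0\le d/n$.

\begin{theorem}\label{thm:gen}
Let $p\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every distribution $P$ such that $A_S\succ0$ almost surely and $\Rte<\infty$,
\[
|\Rte-\Rtr|\le3\,\E\big[(h_0+\bar h)\,f(\theta_S,z_0)\big].
\]
\item Let $(x,y)$ be any centered Gaussian vector with $\E xx^\top\succ0$, and let $\rho=0$ and $n\ge2d+8$. Then $\Rte<\infty$ and
\[
|\Rte-\Rtr|\le\frac{15(d+3)}n\,\Rte .
\]
\end{enumerate}
\end{theorem}

If $\|x\|\le R$ and $A_S\succeq\lambda I$, then $h_j\le R^2/(n\lambda)$. So for $y=0$, part (i) recovers the generalization bound implied by \eqref{eq:old} with $2\sigma=R^2$, up to an absolute constant. In (ii), the relative bound is the same for every covariance matrix and every tail index.

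\paragraph{Shape of the generalization error.} Our last result gives a lower bound for each distribution, and the exact leading term in the isotropic case. The vanishing ridge only serves to define the algorithm on the exponentially rare samples that are singular or nearly so.

\begin{theorem}\label{thm:limit}
Let $p\ge1$ and $\rho=1/n$, and let $P$ have bounded support with $H:=\E xx^\top\succ0$. Put $\ell(x):=x^\top H^{-1}x$. Let $\Phi_*(z)$ be the expected loss at $z$ under the stationary law of \eqref{eq:sde} with $(A,b)=(H,\E yx)$. Then $\mathcal G(\alpha):=\lim_{n\to\infty}n(\Rte-\Rtr)$ exists, and
\begin{equation}\label{eq:sandwich}
\frac p2\,\E[\ell\,\Phi_*]-\frac p\alpha\,\E[\Phi_*]\ \le\ \mathcal G(\alpha)\ \le\ p\,\E[\ell\,\Phi_*].
\end{equation}
If moreover $y=0$ and $H=\lambda I$, then
\begin{equation}\label{eq:iso}
\mathcal G(\alpha)=p\,m_{\alpha,p}\,(\alpha\lambda)^{-1-p/\alpha}\;\E\big[\|x\|^p(\|x\|^2-\lambda)\big].
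\end{equation}
In that case, for $d\ge2$ and $p<2$, the conclusions of Corollary~\ref{cor:V} hold for $\mathcal G$, with $\lambda_\alpha$ replaced by $\lambda$.
\end{theorem}

Since $\E\ell=d$, the two sides of \eqref{eq:sandwich} agree up to a factor $6$ whenever $d\ge3$ and $\ell$ and $\Phi_*$ are nonnegatively correlated. Formula \eqref{eq:iso} covers the uniform distributions on cubes used in the synthetic experiments of \cite{raj}. If $\lambda>\Lambda_p(2)$, it implies that $\alpha\mapsto\Rte-\Rtr$ is non-monotonic for all large $n$.

\section{Conclusion}

We computed the uniform stability of heavy-tailed SGD on least squares for $1\le p<\alpha$, and found its exact rate at stationarity for $\alpha<1$. We then showed that leverage scores can replace the assumptions of zero labels, bounded features and a well-conditioned covariance. Some questions remain. The exact formulas concern zero labels, and we have not identified the leading constant in Theorem~\ref{thm:phase}. The results of Section~\ref{sec:lev} concern the stationary SDE, and its generalization bounds need $p\ge1$. As in \cite{raj}, the noise is additive, so heavy tails produced by minibatching are not covered.

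\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}
\begin{itemize}[itemsep=0pt]
\item Section~\ref{ap:exact} proves Theorem~\ref{thm:exact} and Corollary~\ref{cor:V}.
\item Section~\ref{ap:phase} proves Theorem~\ref{thm:phase}.
\item Section~\ref{ap:lev} proves Theorem~\ref{thm:lev}.
\item Section~\ref{ap:gen} proves Theorems~\ref{thm:gen} and~\ref{thm:limit}.
\item Section~\ref{ap:useful} contains two elementary lemmas used in these proofs.
\end{itemize}

\section{Proofs for the Exact Stability}\label{ap:exact}

Fix a pair in $\mathcal N$ and a unit vector $x$. We compare the orbits with their scalar counterparts:
\[
u(s)=\|P^A_sx\|,\qquad v(s)=\|P^{\hat A}_sx\|,\qquad\bar u(s)=P^\lambda_s,\qquad\bar v(s)=P^{\lambda+\delta}_s .
\]
Since $\|P^A_s\|\le\bar u(s)$, the ratio $w:=u/\bar u$ is nonincreasing, with values in $[0,1]$. The function $\phi:=1-\bar v/\bar u$ is nondecreasing, with values in $[0,1)$. We first compare pointwise, and then in $L^\alpha(\nu)$.

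\begin{lemma}\label{lem:point}
For every $s$, we have $u(s)-v(s)\le\bar u(s)-\bar v(s)$.
\end{lemma}

\begin{proof}
If $v(s)\ge\bar v(s)$, the claim follows from $u\le\bar u$. Otherwise $s>0$, and Lemma~\ref{lem:basic}(ii) gives $v(r)\le\bar v(s)^{r/s}=\bar v(r)$ for $0\le r\le s$. For the SDE, Lemma~\ref{lem:basic}(i) then yields
\[
u(s)-v(s)\le\|P^A_sx-P^{\hat A}_sx\|\le\delta\int_0^s\bar u(s-r)\bar v(r)\,\rmd r=\bar u(s)-\bar v(s).
\]
The last equality is Lemma~\ref{lem:basic}(i) for the scalars $\lambda$ and $\lambda+\delta$. For the Euler scheme, replace the integral by $\eta\sum_{r<s}\bar u(s-1-r)\bar v(r)$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $\alpha>1$, and write $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\nu)$. Then $\|u\|_\alpha-\|v\|_\alpha\le\|\bar u\|_\alpha-\|\bar v\|_\alpha$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ put
\[
K(\tau)=\|\bar u\,(w-\tau\phi)_+\|_\alpha,\qquad\bar K(\tau)=\|\bar u\,(1-\tau\phi)\|_\alpha .
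\]
Then $K(0)=\|u\|_\alpha$, $\bar K(0)=\|\bar u\|_\alpha$ and $\bar K(1)=\|\bar v\|_\alpha$. Lemma~\ref{lem:point} gives $K(1)\le\|v\|_\alpha$. Both functions are positive, because $w(0)=1$ and $\phi(0)=0$. They are $C^1$, because $\alpha>1$ and $\bar u^\alpha\nu$ is a finite measure. It therefore suffices to prove $-K'\le-\bar K'$.

Fix $\tau$. Let $\langle\cdot\rangle$ denote the mean under the probability measure $\bar K^{-\alpha}\bar u^\alpha(1-\tau\phi)^\alpha\,\nu$, and put
\[
\omega=\Big(1-\frac{1-w}{1-\tau\phi}\Big)_+,\qquad\chi=\frac\phi{1-\tau\phi}.
\]
Then $(w-\tau\phi)_+=(1-\tau\phi)\,\omega$, and differentiation gives
\[
-K'=\bar K\,\frac{\langle\omega^{\alpha-1}\chi\rangle}{\langle\omega^\alpha\rangle^{1-1/\alpha}},\qquad-\bar K'=\bar K\,\langle\chi\rangle .
\]
As functions of $s$, $\omega$ is nonincreasing and $\chi$ is nondecreasing. Chebyshev's association inequality, followed by Jensen's inequality, gives
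\[
\langle\omega^{\alpha-1}\chi\rangle\le\langle\omega^{\alpha-1}\rangle\langle\chi\rangle\le\langle\omega^\alpha\rangle^{1-1/\alpha}\langle\chi\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bound.} Let $n_0=\lceil n\lambda/R^2\rceil$. Let $S$ contain $n_0$ copies of $\sqrt{n\lambda/n_0}\,e_j$ for each $j\le d$ (none if $\lambda=0$), and let its other points be zero. By \eqref{eq:feas} there is a zero point. Replace it by $\sqrt{2\sigma}\,e_1$ to obtain $\hat S$. Then $A=\lambda I$ and $\hat A=\lambda I+\delta e_1e_1^\top$, so the pair is in $\mathcal N$. By \eqref{eq:G}, the test point $Re_1$ attains the right side of \eqref{eq:exact}. This construction works for every $\alpha$ and $p$.

\emph{Upper bound in (i).} By homogeneity it suffices to treat $\|x\|=1$. Put $D=\|\bar u\|_\alpha-\|\bar v\|_\alpha$. For $p\ge1$, the map $r\mapsto r^p-(r-D)_+^p$ is nondecreasing on $[0,\infty)$. Lemma~\ref{lem:norm} and the inequality $u\le\bar u$ therefore give
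\[
\|u\|_\alpha^p-\|v\|_\alpha^p\le\|u\|_\alpha^p-(\|u\|_\alpha-D)_+^p\le\|\bar u\|_\alpha^p-\|\bar v\|_\alpha^p=g(\lambda)^{p/\alpha}-g(\lambda+\delta)^{p/\alpha}.
\]
Now apply \eqref{eq:G}.

\emph{Part (ii).} For $x\ne0$,
\begin{equation}\label{eq:grad}
\nabla G_A(x)=\alpha\int_0^\infty\|e^{-sA}x\|^{\alpha-2}e^{-2sA}x\,\rmd s .
\end{equation}
Since $\alpha\ge1$, the integrand has norm at most $e^{-\lambda s}\|e^{-sA}x\|^{\alpha-1}\le e^{-\alpha\lambda s}\|x\|^{\alpha-1}$. This justifies the differentiation and gives $\|\nabla G_A(x)\|\le\|x\|^{\alpha-1}/\lambda$.

Differentiating $G_A(e^{-rA}x)=\int_r^\infty\|e^{-sA}x\|^\alpha\rmd s$ at $r=0$ shows that $\nabla G_A(x)^\top Ax=\|x\|^\alpha$. Along the orbit $x_s=e^{-s\hat A}x$, which tends to zero, we obtain
\[
G_A(x)=\int_0^\infty\nabla G_A(x_s)^\top\hat Ax_s\,\rmd s
=G_{\hat A}(x)+\int_0^\infty\nabla G_A(x_s)^\top(\hat A-A)x_s\,\rmd s\le\Big(1+\frac\delta\lambda\Big)G_{\hat A}(x).
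\]
Hence $G_A(x)^{p/\alpha}-G_{\hat A}(x)^{p/\alpha}\le G_A(x)^{p/\alpha}\big(1-(1+\delta/\lambda)^{-p/\alpha}\big)$. Since $G_A(x)\le R^\alpha/(\alpha\lambda)$, this is the upper bound in \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
Put $r=p/\alpha\in[p/2,1)$. By \eqref{eq:exact}, $\log\stab$ equals, up to an additive constant,
\[
\varphi(r)=\log\Gamma(1-r)+r\log(r/p)+\log r+\log\int_\lambda^{\lambda+\delta}a^{-1-r}\,\rmd a .
\]
The last term is convex by H\"older's inequality. Since $\psi'(1-r)\ge(1-r)^{-2}$ and $r\ge1/2$,
\[
\varphi''(r)\ge(1-r)^{-2}+r^{-1}-r^{-2}>0 .
\]
Also $\varphi(r)\to\infty$ as $r\to1$, and $\varphi'(r)=\log\Lambda_p(\alpha)-\log\lambda_\alpha$. Thus $\varphi$ has a unique minimizer in $[p/2,1)$. It decreases on $[p/2,p/\alpha_0]$ if and only if $\varphi'(p/\alpha_0)\le0$, and its minimizer exceeds $p/2$ if and only if $\varphi'(p/2)<0$. These are the claims.
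\end{proof}

\section{Proofs for the Case $\alpha<1$}\label{ap:phase}

In this section, $c$ and $C$ denote positive constants that depend only on $d,R,\lambda,\sigma,\alpha,p$. Note that $\alpha<\gamma\le1$ and $\gamma(M-\lambda)\le\alpha M$. We first show that $G_A$ is $\gamma$-H\"older away from the origin.

\begin{lemma}\label{lem:holder}
If $\lambda I\preceq A\preceq MI$, $x\ne0$ and $\|x'-x\|\le\|x\|/2$, then
\[
|G_A(x)-G_A(x')|\le C\|x\|^{\alpha-\gamma}\|x-x'\|^\gamma .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis, so that $A=\operatorname{diag}(a_1,\dots,a_d)$. In this proof $x_j$ denotes a coordinate of $x$. Suppose $\|x\|=1$ and $x_j\neq0$. The $j$-th coordinate of the integrand in \eqref{eq:grad} is at most $|x_j|^{\alpha-1}e^{-\alpha a_js}$ in absolute value, so that formula remains valid for $\partial_jG_A(x)$.

Put $\Delta=M-a_j\in[0,M-\lambda]$ and $\xi(s)=|x_j|e^{\Delta s}$. Then $\|e^{-sA}x\|\ge e^{-Ms}\max\{1,\xi\}$ and $e^{-2a_js}|x_j|=\xi\,e^{(\Delta-2M)s}$. Therefore
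\[
|\partial_jG_A(x)|\le\alpha\int_0^\infty e^{(\Delta-\alpha M)s}\min\{\xi,\xi^{\alpha-1}\}\,\rmd s=\alpha|x_j|^{\gamma-1}J,
\]
where
\[
J:=\int_0^\infty e^{-(\alpha M-\gamma\Delta)s}\min\{\xi^{2-\gamma},\xi^{\alpha-\gamma}\}\,\rmd s .
\]
Both factors in the last integrand are at most one. Dropping the second gives $(\alpha M-\gamma\Delta)J\le1$. Dropping the first and using $\rmd\xi/\xi=\Delta\,\rmd s$ gives $\Delta J\le(2-\gamma)^{-1}+(\gamma-\alpha)^{-1}$. Adding $\gamma$ times the second bound to the first shows that $\alpha MJ\le C$.

By homogeneity, $|\partial_jG_A(x)|\le C\|x\|^{\alpha-\gamma}|x_j|^{\gamma-1}$ whenever $x_j\ne0$. Now move from $x$ to $x'$ one coordinate at a time. The norm stays at least $\|x\|/2$ along the path, $G_A$ is continuous, and $\int_{\mathcal I}|r|^{\gamma-1}\rmd r\le2|\mathcal I|^\gamma/\gamma$ for every interval $\mathcal I$. This proves the lemma.
\end{proof}

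\begin{proof}[Proof of Theorem~\ref{thm:phase}]
On the unit sphere, $G_A$ and $G_{\hat A}$ take values in $[1/(\alpha M),1/(\alpha\lambda)]$, where $r\mapsto r^{p/\alpha}$ is bi-Lipschitz. The family $\mathcal N$ is symmetric. It therefore suffices to show that the supremum over $\mathcal N$ of
\[
D:=\sup_{\|x\|=1}|G_A(x)-G_{\hat A}(x)|
\]
has order $n^{-\gamma}$.

\emph{Upper bound.} Splitting the integrals at $s=1$ gives
\begin{align*}
G_A(x)-G_{\hat A}(x)={}&\int_0^1\big(\|e^{-sA}x\|^\alpha-\|e^{-s\hat A}x\|^\alpha\big)\,\rmd s\\
&+\big[G_A(e^{-A}x)-G_A(e^{-\hat A}x)\big]+(G_A-G_{\hat A})(e^{-\hat A}x).
\end{align*}
For $s\le1$ and $\|x\|=1$, the two orbits have norm at least $e^{-M}$. By Lemma~\ref{lem:basic}(i), they are within distance $\delta$ of each other. For large $n$, Lemma~\ref{lem:holder} and homogeneity give $D\le C\delta+C\delta^\gamma+e^{-\alpha\lambda}D$. Since $D$ is finite, $D\le Cn^{-\gamma}$.

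\emph{Lower bound.} If $\gamma=1$, use the example in the proof of Theorem~\ref{thm:exact}. Suppose $\gamma<1$ and $n$ is large. With $n_0=\lceil n\lambda/R^2\rceil$, let $S$ contain $n_0$ copies of $\sqrt{n\lambda/n_0}\,e_j$ for each $j\ge2$ and one zero point, and let all its other points be $Re_1$. Then $A=\operatorname{diag}(M_n,\lambda,\dots,\lambda)$ with $M_n=M-O(1/n)$, so
\[
G_A(e_1)=\frac1{\alpha M}+O(1/n).
\]
Replace the zero point by $\sqrt\sigma(e_1+e_2)$. The resulting pair is in $\mathcal N$, and $\hat A$ is block diagonal with upper left block
\[
\begin{pmatrix}M_n+\delta/2&\delta/2\\ \delta/2&\lambda+\delta/2\end{pmatrix}.
\]
The smaller eigenvalue $\lambda'$ of this block lies in $[\lambda,\lambda+\delta]$. The first coordinate of its unit eigenvector has modulus $\epsilon=\sin\vartheta$, where $\tan2\vartheta=\delta/(M_n-\lambda)$. Thus $\epsilon\asymp1/n$.

Since $\hat A\preceq MI$, we have $\|e^{-s\hat A}e_1\|\ge\max\{e^{-Ms},\epsilon e^{-\lambda's}\}$. The two terms are equal at $s=\log(1/\epsilon)/(M-\lambda')$. Integrating on each side of this point gives
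\[
G_{\hat A}(e_1)\ge\frac1{\alpha M}+\frac1\alpha\Big(\frac1{\lambda'}-\frac1M\Big)\epsilon^{\alpha M/(M-\lambda')}.
\]
The exponent is $\gamma+O(1/n)$, so the last term is at least $cn^{-\gamma}$. As $\gamma<1$, it dominates the $O(1/n)$ term in $G_A(e_1)$.
\end{proof}

\section{Proofs for the Leverage Bounds}\label{ap:lev}

For $Q=(A,b)$ with $A\succ0$, let $\Phi(Q,z)$ be the expected loss at $z=(x,y)$ under the stationary law. By \eqref{eq:stat},
\begin{equation}\label{eq:Phi}
\Phi(Q,z)=\Psi(\mu,\varsigma),\qquad\Psi(\mu,\varsigma):=\E|\mu+\varsigma Z|^p,\quad\mu=x^\top A^{-1}b-y,\quad\varsigma=G_A(x)^{1/\alpha}.
\end{equation}
Put $q(z)=(xx^\top,yx)$, so that adding $z$ to a dataset adds $q(z)/n$ to $Q$. Let $\beta=\min\{\alpha,1\}$. The main step is to estimate the effect of an infinitesimal increase in the weight of a point.

\begin{lemma}\label{lem:deriv}
Let $p\ge\alpha-1$ and $\ell=x^\top A^{-1}x$. Then
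\[
\frac p2\,\ell\,\Phi(Q,z)\ \le\ -\frac{\rmd}{\rmd\tau}\Big|_{\tau=0}\Phi(Q+\tau q(z),z)\ \le\ \frac p\beta\,\ell\,\Phi(Q,z).
\]
\end{lemma}

\begin{proof}
We may assume $x\ne0$. A dot denotes the derivative in $\tau$ at zero. Put $u(s)=\|e^{-sA}x\|$, so that $\int_0^\infty u^2=\ell/2$ and $G:=G_A(x)=\int_0^\infty u^\alpha$. Since $u(s)^2=x^\top e^{-2sA}x$, Lemma~\ref{lem:basic}(i) gives
\[
-2u(s)\dot u(s)=\int_0^{2s}(x^\top e^{-(2s-r)A}x)(x^\top e^{-rA}x)\,\rmd r=2\int_0^su(r)^2u(s-r)^2\,\rmd r .
\]
Hence the derivative of $u(s)^\alpha$ is $-k(s)$, where
\[
k(s)=\alpha\,u(s)^{\alpha-2}\int_0^su(r)^2u(s-r)^2\,\rmd r=2\alpha\,u(s)^{\alpha-2}\int_0^{s/2}u(r)^2u(s-r)^2\,\rmd r .
\]
As $u$ decreases and $\alpha\le2$, we have $u(s)^{\alpha-2}\ge u(s-r)^{\alpha-2}$. The first expression for $k$ then gives
\[
\int_0^\infty k\ \ge\ \alpha\int_0^\infty\!\!\int_0^su(r)^2u(s-r)^\alpha\,\rmd r\,\rmd s=\frac\alpha2\,\ell\,G .
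\]

For the upper bound, let $0\le r\le s/2$, so that $2\beta r/\alpha\le s$. The function $u$ is log-convex by Lemma~\ref{lem:basic}(ii). Therefore
\[
u(r)u(s-r)\le u(\beta r)u(s-\beta r),\qquad u(s-\beta r)^2\le u(s-2\beta r/\alpha)^\alpha\,u(s)^{2-\alpha}.
\]
The second inequality uses $s-\beta r=\frac\alpha2(s-2\beta r/\alpha)+(1-\frac\alpha2)s$. Consequently,
\[
k(s)\le2\alpha\int_0^{s/2}u(\beta r)^2\,u(s-2\beta r/\alpha)^\alpha\,\rmd r .
\]
Integrating first in $s$ and then in $r$ gives $\int_0^\infty k\le\alpha\ell G/\beta$. The same bound gives $k(s)\le\alpha\|x\|^{2+\alpha}s\,e^{-\alpha\lambda_{\min}(A)s}$. This holds for all nearby matrices too, which justifies $\dot G=-\int_0^\infty k$.

We conclude that $\dot\varsigma=-a\ell\varsigma$ for some $a\in[1/2,1/\beta]$. A direct computation gives $\dot\mu=-\ell\mu$. Thus
\[
-\dot\Phi=\ell\,\big(\mu\,\partial_\mu\Psi+a\,\varsigma\,\partial_\varsigma\Psi\big).
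\]
By Lemma~\ref{lem:Psi}, the terms $\mu\,\partial_\mu\Psi$ and $\varsigma\,\partial_\varsigma\Psi$ are nonnegative and sum to $p\Psi$. Both $1$ and $a$ lie in $[1/2,1/\beta]$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
(i) The case $x'=0$ is trivial, and otherwise $\Phi(\cdot,z')>0$. Apply Lemma~\ref{lem:deriv} along the path $Q_\tau=(A_\tau,b_\tau)=(A_{S'},b_{S'})+\tau q(z')$, for $\tau\in[0,1/n]$. On this path $\ell=\frac{\rmd}{\rmd\tau}\log\det A_\tau$, whose integral is
\[
\log\frac{\det A_S}{\det A_{S'}}=-\log(1-h(x')).
\]
Integrating the bounds on $\frac{\rmd}{\rmd\tau}\log\Phi(Q_\tau,z')$ and taking $p$-th roots proves (i).

(ii) Let $\theta_t$ and $\theta'_t$ be the stationary solutions \eqref{eq:stat} for $S$ and $S'$, driven by the same noise. Put $r_t=x'^\top\theta'_t-y'$, so that $\|r_t\|_{L^p}=N_{S'}(z')$ for all $t$. The noise cancels in $\Delta_t=\theta'_t-\theta_t$, which is absolutely continuous and solves
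\[
\frac{\rmd}{\rmd t}\Delta_t=-A_S\Delta_t+\frac1n\,x'r_t .
\]
Solve this equation on $[-T,0]$. By stationarity, $e^{-TA_S}\Delta_{-T}\to0$ in $L^p$ as $T\to\infty$. Hence
\[
x^\top\Delta_0=\frac1n\int_0^\infty(x^\top e^{-sA_S}x')\,r_{-s}\,\rmd s .
\]
By the Cauchy--Schwarz inequality, first in $\R^d$ and then in $s$,
\[
\frac1n\int_0^\infty|x^\top e^{-sA_S}x'|\,\rmd s\le\frac1n\int_0^\infty\|e^{-sA_S/2}x\|\,\|e^{-sA_S/2}x'\|\,\rmd s\le\sqrt{h(x)h(x')}.
\]
Minkowski's inequality now gives $|N_S(z)-N_{S'}(z)|\le\|x^\top\Delta_0\|_{L^p}\le\sqrt{h(x)h(x')}\,N_{S'}(z')$.
\end{proof}

\section{Proofs for the Generalization Error}\label{ap:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(i) We start from the usual exchangeability argument \cite{be}. Put
\[
T_j=N_{S_+\setminus z_j}(z_j),\qquad U=N_{S_+\setminus z_1}(z_0),\qquad V=N_{S_+}(z_0),\qquad a=\sqrt{h_0h_1}\le1 .
\]
Then $\Rte=\E T_0^p$ and $\Rtr=\E U^p$. Theorem~\ref{thm:lev}, applied to $S_+$, gives
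\begin{equation}\label{eq:TUV}
(1-h_0)T_0\le V\le T_0,\qquad|U-V|\le aT_1 .
\end{equation}
Exchanging $z_0$ and $z_1$ preserves $a$ and swaps $T_0$ with $T_1$. So $(a,T_0)$ and $(a,T_1)$ have the same law.

By convexity, $U^p\le(T_0+aT_1)^p\le(1+a)^{p-1}(T_0^p+aT_1^p)$. Since $p\le2$ and $a\le1$,
\[
\Rtr\le\E[(1+a)^pT_0^p]\le\Rte+3\,\E[aT_0^p].
\]
In the other direction, convexity, \eqref{eq:TUV} and Young's inequality give
\[
T_0^p-U^p\le pT_0^{p-1}(h_0T_0+aT_1)\le ph_0T_0^p+a\big((p-1)T_0^p+T_1^p\big).
\]
Hence $\Rte-\Rtr\le2\,\E[(h_0+a)T_0^p]$. Finally, $a\le(h_0+h_1)/2$, and $\E[h_1T_0^p]=\E[\bar hT_0^p]$ by symmetry in $z_1,\dots,z_n$. So both deviations are at most $3\,\E[(h_0+\bar h)T_0^p]$. This is the claim, because $T_0^p$ is the conditional mean of $f(\theta_S,z_0)$ given the data.

(ii) For Gaussian data and $n\ge d+2$, the inverse Wishart matrix $A_S^{-1}$ has a finite mean, and ordinary least squares has a finite mean squared prediction error. Since $G_A(x)\le\|x\|^\alpha\|A^{-1}\|/\alpha$ and $p\le\alpha\le2$, formula \eqref{eq:Phi} shows that $\Rte<\infty$.

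Write $z_j=B\xi_j$, where $B$ is a fixed matrix and the $\xi_j$ are independent standard Gaussian vectors in $\R^{d+1}$. Let $\Xi$ be the matrix with rows $\xi_0^\top,\dots,\xi_n^\top$, and let $W=\Xi^\top\Xi$. The law of $\Xi$ is invariant under left multiplication by orthogonal matrices. Hence $\Xi W^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $W$.

The row $W^{-1/2}\xi_0$ of this frame is distributed as the first $d+1$ coordinates of a uniform unit vector in $\R^{n+1}$. Thus $W^{-1/2}\xi_0=\sqrt\zeta\,\omega$, where $\omega$ is a unit vector, $\zeta\sim\mathrm{Beta}(\frac{d+1}2,\frac{n-d}2)$, and $W,\omega,\zeta$ are independent.

The numbers $h_0$ and $\zeta$ are the $(0,0)$ entries of the orthogonal projections onto the column spaces of the feature matrix of $S_+$ and of $\Xi$. The first space is contained in the second, so $h_0\le\zeta$. Next, $(A_{S_+},b_{S_+})$ is a function of $W$, and the loss is $p$-homogeneous in $z$. So $V^p$ equals $\zeta^{p/2}$ times a function of $(W,\omega)$. By \eqref{eq:TUV} and the beta integral,
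\[
\E[h_0T_0^p]\le\E\Big[\frac{\zeta\,V^p}{(1-\zeta)^2}\Big]=\frac{\E[\zeta^{1+p/2}(1-\zeta)^{-2}]}{\E[\zeta^{p/2}]}\,\E V^p\le\frac{(d+1+p)(n+p-1)}{(n-d-2)(n-d-4)}\,\Rte .
\]
For $n\ge2d+8$ we have $n-d-4\ge n/2$ and $n-d-2\ge(n+1)/2$. The last fraction is therefore at most $4(d+3)/n$. Combining this with (i) and $\bar h\le d/n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $Q_*=\E q(z)$ and $Q_n=(I/n,0)+\frac1n\sum_{j=2}^nq(z_j)$. By exchangeability,
\begin{equation}\label{eq:swap}
\Rte-\Rtr=\E\big[\Phi(Q_n+q(z_1)/n,z_0)-\Phi(Q_n+q(z_0)/n,z_0)\big].
\end{equation}
Fix a closed ball $\mathcal B$ around $Q_*$ on which $A\succ0$. We claim that $\Phi(\cdot,z)$ is $C^1$ on $\mathcal B$, with derivative $\mathrm D\Phi$ bounded uniformly over the support of $P$.

If $x=0$, then $\Phi(\cdot,z)$ is constant. Otherwise, since $\alpha>1$, the derivative of $\|e^{-sA}x\|^\alpha$ in $A$ has norm at most $\alpha\|x\|^\alpha s\,e^{-\alpha\lambda_{\min}(A)s}$. Also $G_A(x)\ge\|x\|^\alpha/(\alpha\|A\|)$. So $\mu$ and $\varsigma$ in \eqref{eq:Phi} are $C^1$ in $Q$, and they and their derivatives are uniformly bounded. The function $\Psi$ is $C^1$ for $\varsigma>0$ by Lemma~\ref{lem:Psi}. It is convex and finite on $\R^2$, hence Lipschitz on bounded sets. The claim follows.

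By Hoeffding's inequality, the two parameters in \eqref{eq:swap} lie in $\mathcal B$ except on an event of exponentially small probability. On that event $\Phi=O(n^2)$, because $A\succeq I/n$, so its contribution is $o(1/n)$. Since $Q_n\to Q_*$ almost surely, the mean value theorem and dominated convergence give
\[
\mathcal G(\alpha)=\E\,\mathrm D\Phi(Q_*,z_0)[q(z_1)-q(z_0)]=\E\,\mathrm D\Phi(Q_*,z)[Q_*]-\E\,\mathrm D\Phi(Q_*,z)[q(z)].
\]
Multiplying $Q$ by $1+\tau$ leaves $\mu$ unchanged and multiplies $\varsigma$ by $(1+\tau)^{-1/\alpha}$. For $x\neq0$, Lemma~\ref{lem:Psi} therefore gives
\[
\mathrm D\Phi(Q_*,z)[Q_*]=-\frac1\alpha\,\varsigma\,\partial_\varsigma\Psi\in\Big[-\frac p\alpha\,\Phi_*(z),\,0\Big].
\]
Together with Lemma~\ref{lem:deriv}, this proves \eqref{eq:sandwich}.

Now let $y=0$ and $H=\lambda I$. Then $\mathrm D\Phi(Q_*,z)[Q_*]=-\frac p\alpha\Phi_*(z)$. Since $x$ is an eigenvector of $\lambda I+\tau xx^\top$,
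\[
\Phi(Q_*+\tau q(z),z)=m_{\alpha,p}\|x\|^p\big(\alpha(\lambda+\tau\|x\|^2)\big)^{-p/\alpha}.
\]
Differentiating in $\tau$ gives \eqref{eq:iso}. The expectation in \eqref{eq:iso} is positive for $d\ge2$, because $\E\|x\|^{p+2}\ge\E\|x\|^2\,\E\|x\|^p=d\lambda\,\E\|x\|^p$. Up to an additive constant, $\log\mathcal G$ is then the function $\varphi$ in the proof of Corollary~\ref{cor:V}, with its last term replaced by $-r\log\lambda$. That proof applies without change.
\end{proof}

\section{Useful Results}\label{ap:useful}

\begin{lemma}\label{lem:basic}
Let $A$ and $\hat A$ be positive semidefinite. In the discrete case, assume also $\eta A,\eta\hat A\preceq I$.
\begin{enumerate}[label=(\roman*)]
\item (Duhamel's formula.) In the continuous and discrete cases, respectively, $P^A_s-P^{\hat A}_s$ equals
\[
\int_0^sP^A_{s-r}(\hat A-A)P^{\hat A}_r\,\rmd r\qquad\text{and}\qquad\eta\sum_{r=0}^{s-1}P^A_{s-1-r}(\hat A-A)P^{\hat A}_r .
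\]
\item If $\|x\|=1$ and $0<r\le s$, then $\|P^A_rx\|\le\|P^A_sx\|^{r/s}$. For every $x\ne0$, the map $s\mapsto\|e^{-sA}x\|$ is log-convex.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), differentiate or telescope $r\mapsto P^A_{s-r}P^{\hat A}_r$. For (ii), an eigenbasis of $A$ gives $\|P^A_sx\|^2=\sum_jx_j^2\,c_j^s$ with $c_j\in[0,1]$. The two claims follow from Jensen's and H\"older's inequalities, respectively.
\end{proof}

\begin{lemma}\label{lem:Psi}
The function $\Psi(\mu,\varsigma)=\E|\mu+\varsigma Z|^p$ is $C^1$ on $\R\times(0,\infty)$. It satisfies $\mu\,\partial_\mu\Psi\ge0$ and $\mu\,\partial_\mu\Psi+\varsigma\,\partial_\varsigma\Psi=p\Psi$. If $p\ge\alpha-1$, then also $\partial_\varsigma\Psi\ge0$.
\end{lemma}

\begin{proof}
If $p=2$, then $\Psi=\mu^2+2\varsigma^2$ and the claims are clear. Otherwise $p<\alpha\le2$, and $|r|^p=c_p\int_0^\infty(1-\cos r\xi)\,\xi^{-1-p}\rmd\xi$ for a constant $c_p>0$. Hence
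\[
\Psi(\mu,\varsigma)=c_p\int_0^\infty\big(1-\cos(\mu\xi)\,e^{-(\varsigma\xi)^\alpha}\big)\,\xi^{-1-p}\,\rmd\xi .
\]
By dominated convergence, $\Psi$ has the continuous partial derivatives
\[
\partial_\mu\Psi=c_p\int_0^\infty\sin(\mu\xi)\,e^{-(\varsigma\xi)^\alpha}\xi^{-p}\,\rmd\xi,\qquad
\partial_\varsigma\Psi=c_p\alpha\varsigma^{\alpha-1}\int_0^\infty\cos(\mu\xi)\,e^{-(\varsigma\xi)^\alpha}\xi^{\alpha-1-p}\,\rmd\xi .
\]
The stated identity is Euler's relation for a $p$-homogeneous function. The first integral is the sine transform of a positive decreasing function. Splitting it into half-periods shows that it has the sign of $\mu$.

If $p\ge\alpha-1$, then $\xi^{\alpha-1-p}$ is a positive mixture of the functions $e^{-a\xi}$ with $a\ge0$. For each $a$, the integral $\frac1\pi\int_0^\infty\cos(\mu\xi)\,e^{-(\varsigma\xi)^\alpha-a\xi}\,\rmd\xi$ is the density at $\mu$ of $\varsigma Z+aY$, where $Y$ is an independent standard Cauchy variable. It is therefore nonnegative, and Fubini's theorem gives $\partial_\varsigma\Psi\ge0$.
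\end{proof}

\end{document}
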